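# Graph Coloring with Relaxed Decision Diagrams: Size versus Bound on Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how large a relaxed decision diagram must be to prove that the random graph $G(n,p)$ needs $k$ colors, when the states of the diagram are sets of eligible vertices. Let $\lambda=\ln(1/(1-p))$, and let $k$ grow faster than every power of $\ln n$. For fixed $p$, iterative refinement by conflict separation needs $\exp((1-o(1))\ln^2k/(2\lambda))$ separations, for every variable ordering and every choice of conflicts. The constant is best possible for the size of the resulting diagrams: it is attained by compiling an induced subgraph exactly. For diagrams with arbitrary node merging and path-dependent orderings, the logarithm of the minimum size is $\Theta(\ln n+\ln^2k/\lambda)$ whenever $p\le 1-1/\lceil\ln n\rceil$ and $k\le\lambda n/(4\lceil\ln n\rceil)$. For fixed $p$ and $k=n^{1-o(1)}$ we obtain the sharp constant for these diagrams too. In particular, on almost every graph, such a diagram can prove optimality only if it is as large as the exact diagram, up to a factor $1-o(1)$ in the exponent.

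**Keywords** Graph coloring · Decision diagrams · Column elimination · Random graphs

## 1 Introduction

A coloring of a graph is a partition of its vertices into independent sets. To prove that a coloring is optimal one needs a lower bound on the number of sets, which is commonly computed by column generation [12]. Van Hoeve [9] proposed an alternative, now known as column elimination. A relaxed decision diagram represents a family of vertex sets that includes all independent sets, and an integer flow partitions the vertices into as few of these sets as possible. Edge conflicts in the solution are then separated, which enlarges the diagram and eventually raises the bound.

The method is useful if small diagrams give strong bounds, and the evidence in [9] points both ways. In the best case, a relaxed diagram proves optimality while being exponentially smaller than the exact diagram [9, Theorem 7]. On large random graphs, however, the bound stalls at a value that hardly depends on the number of vertices. Within one hour it reaches 19, 20 and 20 on `DSJC1000.5`, `C2000.5` and `C4000.5`, and 84, 85 and 84 on `DSJC500.9`, `DSJC1000.9` and `C2000.9` [9, Table 3]. This could be a weakness of the ordering, of the choice of conflicts, or of the diagrams themselves. We show that, asymptotically, the diagrams themselves are the limitation.

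**Contributions.** Let $G=G(n,p)$ and $\lambda=\ln(1/(1-p))$, and let $k$ grow faster than every power of $\ln n$. The following results hold with high probability, even if the ordering and the diagram are chosen with full knowledge of $G$.

1) For fixed $p$, iterative refinement needs $\exp((1-o(1))\ln^2k/(2\lambda))$ separations to reach the bound $k$. In a class of diagrams that includes all those it can produce, the best bound available from $s$ nodes is
$$\exp\big((1+o(1))\sqrt{2\lambda\ln s}\,\big)$$
for $2n\le s\le\exp(\ln^2n/(2\lambda))$ (Theorem 2 and Corollary 2). To first order this does not depend on $n$.

2) Suppose that nodes may be merged arbitrarily and that each node may choose its own branching vertex. For all $p\le1-1/\lceil\ln n\rceil$, a diagram with $s$ nodes still proves at most $\lceil\ln n\rceil^{14}\exp(4\sqrt{\lambda\ln(ns)})$ (Theorem 1). For fixed $p$, polynomial size therefore gives only $\exp(O(\sqrt{\ln n}))$, whereas the chromatic number has order $n/\ln n$.

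3) For fixed $p$, a diagram of this general kind needs $\exp((1-o(1))\ln^2n/(2\lambda))$ nodes to prove any bound $n^{1-o(1)}$. This matches the size of the exact diagram (Theorem 3).

All results concern diagrams whose states are sets of eligible vertices, as in [5,9]. Section 2.1 explains why some assumption of this kind is necessary.

We know of no earlier lower bound on the size of relaxed coloring diagrams for random graphs. Brand and Held [7] showed that the linear flow model on an exact diagram yields the fractional chromatic number. Lower bounds for coloring random graphs are known for Zykov trees [11], and for resolution with a fixed number of colors [4].

The closest results concern independent sets. Chvátal [8] proved exponential lower bounds for recursive proofs on sparse random graphs. For fixed $p$, Pittel [13] placed the logarithm of the running time of a class of Chvátal's algorithms between $(\frac14-o(1))\ln^2n/\lambda$ and $(\frac12+o(1))\ln^2n/\lambda$; see also [3]. Atserias et al. [2] showed that regular resolution needs length $n^{\Omega(\ln^2n/a)}$ to exclude cliques of size $a$ in $G(n,1/2)$ under the block encoding. This is superpolynomial for $a=o(\ln^2n)$. A coloring bound $k$ corresponds to $a\approx n/k$, so we must handle much larger $a$.

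Our proofs use spread distributions [1], the decomposition procedure of Kupavskii and Zakharov [10], and the replacement of sets by sunflower cores, which goes back to Razborov [14] and Rossman [16]. Analyzing a random path through pairs of its nodes is an idea used in [2].

## 2 Decision Diagrams

Let $G=(V,E)$ have $n$ vertices, independence number $\alpha(G)$ and chromatic number $\chi(G)$. We write $N(v)$ for the set of neighbors of $v$. For $A\subseteq V$, let $\Gamma(A)$ be the set of vertices outside $A$ with no neighbor in $A$. We abbreviate $\Gamma(\{v\})$ to $\Gamma(v)$ and $A\cup\{v\}$ to $A+v$.

*Notation:* Throughout, $q=1-p$, $\lambda=\ln(1/q)$ and $\ell=\lceil\ln n\rceil$. We assume that $0<p\le1-1/\ell$ and that $n$ is sufficiently large. An event holds *with high probability* (whp) if its probability tends to 1. We call $k=k(n)$ *superpolylogarithmic* if $\ln k/\ln\ln n\to\infty$.

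### 2.1 Definitions

**Definition 1** A *state diagram* for $G$ is a finite acyclic digraph $D$ with a root and a terminal. Each node $u$ other than the terminal has a label $x(u)\in V$, one outgoing 0-arc, and at most one outgoing 1-arc. No label occurs twice on a path. Each node has a state $S(u)\subseteq V$, which is $V$ at the root and $\emptyset$ at the terminal. Node $u$ has a 1-arc whenever $x(u)\in S(u)$, and
$$
S(u')\supseteq\begin{cases}S(u)\setminus\{x(u)\}&\text{if $(u,u')$ is a 0-arc,}\\ S(u)\cap\Gamma(x(u))&\text{if $(u,u')$ is a 1-arc.}\end{cases}\tag{1}
$$

The size $|D|$ is the number of nodes. A path *selects* $x(u)$ if it leaves $u$ by the 1-arc. A *path set* is the set of vertices selected by a path from the root to the terminal. Along 0-arcs, a vertex of $S(u)$ stays in the state until it occurs as a label, and it must eventually occur. Hence $|D|>n$. By the same reasoning, every independent set is a path set.

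Let $\operatorname{val}(D)$ be the least number of path sets that partition $V$, so that $\operatorname{val}(D)\le\chi(G)$. For the diagrams of [9], this is the value of the integer flow model (F). The covering version of (F) and the linear relaxations have no larger value, so our lower bounds on size apply to them too.

**Definition 2** A state diagram is *ordered* if the vertices can be numbered $1,\dots,n$ and the nodes arranged in layers $1,\dots,n+1$, from the root to the terminal, so that the nodes of layer $j\le n$ have label $j$ and their arcs lead to layer $j+1$. It is *pure* if, in addition, each node $u$ of layer $j$ is assigned a *memory* $K(u)\subseteq\{1,\dots,j-1\}$ with
$$S(u)=\{j,\dots,n\}\cap\Gamma(K(u)).$$

Definition 1 includes top-down compilation with merging by union of states [5]. More generally, consider a layered diagram with all its 0-arcs, in which a node $u$ of layer $j$ lacks its 1-arc only if every path from the root to $u$ selects a neighbor of $j$. It becomes a state diagram if we let $S(u)$ consist of those $w\ge j$ for which some path from the root to $u$ selects no neighbor of $w$.

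Without a justification for missing arcs, no lower bound like ours can hold. The diagram of all sets with at most $\alpha(G)$ vertices has $O(n\alpha(G))$ nodes. Its value is at least $n/\alpha(G)$, which is whp $(1-o(1))\chi(G)$ for fixed $p$ [6]. But this diagram presupposes a bound on $\alpha(G)$ and does not prove one.

We will bound $\operatorname{val}(D)$ by the following *greedy argument*. Suppose that every set $U$ with $|U|\ge M$ contains a path set of size at least $|U|/\beta$, where $M,\beta\ge1$. Then removing at most $\beta\ell+1$ disjoint path sets leaves fewer than $M$ vertices.

### 2.2 Compilation by Separation

Iterative refinement starts from the diagram with one node per layer. Its separation step [9, Algorithm 1] follows a path segment whose selected vertices are independent. It sends each arc of the segment to a node whose state satisfies (1) with equality, and creates that node if necessary. A new node copies the outgoing arcs of the old path node in its layer, omitting the 1-arc if its label is not eligible. Optionally, these arcs are redirected to other nodes that satisfy (1) [9, Section 7.4].

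**Lemma 1** *After $T$ separations, with or without redirection, the diagram is pure and has at most $1+T\alpha(G)$ distinct memories.*

*Proof* Initially all memories are empty, and existing states never change. By induction along the segment, the state of a new node is contained in that of the old path node. The copied arcs therefore satisfy Definition 1. Give a new node the memory of its parent, adding the parent's label in the case of a 1-arc. A new memory can arise only at a 1-arc, and the segment has at most $\alpha(G)$ of these. □

### 2.3 Exact Compilation of a Subgraph

**Lemma 2** *Let $G=G(n,p)$. The following statements hold whp.*

*(a) $\alpha(G)\le4\ell/\lambda$.*

*(b) If $k\le\lambda n/(4\ell)$ is superpolylogarithmic, there is a pure diagram of value at least $k$ with at most $n+\exp((1+o(1))\ln^2k/(2\lambda))$ nodes.*

*(c) If $p$ is fixed, the exact diagram has at most $\exp((1+o(1))\ln^2n/(2\lambda))$ nodes for every ordering.*

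*Proof* For $a=\lceil3\ell/\lambda\rceil+1$, the expected number of independent $a$-sets is at most $(ne^{-\lambda(a-1)/2})^a=o(1)$. This gives (a).

For $m\le n$, define a pure diagram as follows. Layer $j\le m$ has one node with memory $K$ for each independent set $K\subseteq\{1,\dots,j-1\}$, with a 1-arc precisely when $j\in\Gamma(K)$. Arcs between these layers lead to memory $K$ or $K+j$. Every later layer has a single node with empty memory. The size is at most $n+mI$, where $I$ is the number of independent subsets of $\{1,\dots,m\}$. With $z=\lambda m/\sqrt q$,
$$
\mathbb E I\le\sum_{j\ge0}\frac{m^jq^{j(j-1)/2}}{j!}=\sum_{j\ge0}\frac{\lambda^{-j}}{j!}\,z^je^{-\lambda j^2/2}\le\exp\Big(\frac{\ln^2z+2}{2\lambda}\Big).
$$
By Markov's inequality, $I\le\ell\,\mathbb EI$ whp.

For (b), take $m=\lceil4k\ell/\lambda\rceil$. Each path selects at most $\alpha(G)$ of the first $m$ vertices, so the value is at least $k$. The size bound follows from $1\le z\le k\ell^2$, $m\ell\le k\ell^3e^{1/\lambda}$ and $\lambda\le\ln\ell=o(\ln k)$. For (c), take $m=n$. The diagram is then exact, and $I$ does not depend on the ordering. □

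## 3 Spread Sets in Random Graphs

We first isolate the properties of $G(n,p)$ that the lower bounds use. A *$q$-random set* contains each vertex independently with probability $q$.

A *test* with integer parameters $P,R\ge1$ consists of a list of at most $P$ subsets of $V$, each of size at most $R$, and an initial or final interval of $\{0,\dots,P\}$. A set $X$ *passes* if the number of listed sets contained in $X$ lies in the interval. The test is *rare* if a $q$-random set passes with probability at most $n^{-3}$.

**Definition 3** The graph $G$ is *typical* if

(i) for every rare test with parameters $P,R$, the set $\Gamma(w)$ passes for at most $3PR$ vertices $w$;

(ii) every $U\subseteq V$ satisfies $\chi(G[U])\le8p|U|+4\ell+1$.

**Lemma 3** *The graph $G(n,p)$ is typical whp.*

*Proof* Fix a rare test. At most $PR$ vertices occur in its list. For the other vertices $w$, the events that $\Gamma(w)$ passes are independent and have probability at most $n^{-3}$. The probability that $2PR$ of them occur is at most $n^{-4PR}$. There are at most $n^{3PR}$ tests with these parameters, and $\sum_{P,R\ge1}n^{-PR}=o(1)$. This proves (i).

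By the Chernoff bound, a given $m$-set spans at least $m(4pm+2\ell)$ edges with probability at most $n^{-2m}$. So whp every subgraph with $m$ vertices has a vertex of degree less than $8pm+4\ell$, for every $m$. This implies (ii). □

From here on, $G$ is a fixed typical graph.

A random set $A$ is *$\kappa$-spread* if $\Pr[T\subseteq A]\le\kappa^{-|T|}$ for all $T$. We use the following standard observation (see [1,10]). If $A$ is any random set and $C$ is inclusion-maximal subject to $\Pr[C\subseteq A]\ge\kappa^{-|C|}$, then $A\setminus C$ is $\kappa$-spread conditional on $C\subseteq A$.

For $g:V\to[0,1]$, write $g(X)=\sum_{w\in X}g(w)$ and define
$$\mu_g(A)=q^{-|A|}g(\Gamma(A)).$$
We identify a set $Z$ with its indicator function. Thus $\mu_Z(A)$ is the natural estimate of $|Z|$ from the sample $\Gamma(A)$. For the rest of this section, the integer $R\ge1$ and the numbers $\eta,\kappa,t$ satisfy
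$$q^R\ge1/n,\qquad0<\eta\le1,\qquad\kappa\ge\ell^6/\eta^2,\qquad t=R\kappa q^{-R}.\tag{2}$$

**Lemma 4** *Let $A$ be $\kappa$-spread with $|A|\le R$, and let $f(X)=\mathbb E_A[q^{-|A|}\mathbf 1(A\subseteq X)]$. A $q$-random set $X$ satisfies $|f(X)-1|\le\eta/4$ with probability at least $1-n^{-11}$.*

*Proof* Put $\nu(T)=\Pr[T\subseteq A]$ and $y_v=\mathbf 1(v\in X)/q-1$. Then
$$f(X)-1=\sum_{T\ne\emptyset}\nu(T)\prod_{v\in T}y_v.$$
We have $\mathbb Ey_v=0$, $\mathbb Ey_v^2=p/q$ and $|y_v|\le1/q$. Hence $|\mathbb Ey_v^j|\le pq^{-j}$ for $j\ge2$.

Let $d=14\ell$, and expand $\mathbb E(f(X)-1)^d$ as a sum over tuples $(T_1,\dots,T_d)$ of nonempty sets. If their union has $h$ elements, list it as $v_1,\dots,v_h$ in all $h!$ ways, and put $I_a=\{i:v_a\in T_i\}$. The sets $I_a$ cover $\{1,\dots,d\}$, and the term vanishes unless all of them have size at least 2.

Fix $I_1,\dots,I_h$. We sum $\prod_i\nu(T_i)$ over the vertices that first occur in $T_i$, for $i=d,\dots,1$ in turn. If $T_i$ consists of a set $O$ of earlier vertices and $j$ new ones, its factor sums to at most $R^j\nu(O)\le R^j\kappa^{-|O|}$. The whole sum is therefore at most
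$$R^h\prod_a\kappa^{1-|I_a|}\le R^h\prod_a\kappa^{-|I_a|/2}.$$

Let $\theta=d/(q\sqrt\kappa)$, so that $\theta\le14\eta/\ell\le1$. We have $\sum_a|I_a|\ge d$ and $\sum_{I\subseteq\{1,\dots,d\}}d^{-|I|}\le e$. Consequently,
$$
\mathbb E(f(X)-1)^d\le\sum_h\frac{(pR)^h}{h!}\sum_{I_1,\dots,I_h}\prod_a\Big(\frac\theta d\Big)^{|I_a|}\le\theta^de^{epR}\le\theta^dn^3,
$$
where we used $pR\le\lambda R\le\ln n$. By Markov's inequality, the failure probability is at most $(56/\ell)^dn^3\le n^{-11}$. □

The next lemma transfers this estimate to the actual non-neighborhoods of $G$. Both $g$ and the distribution of $A$ may depend on $G$. Related estimates, formulated with exceptional sets of vertices, appear in [2,15].

**Lemma 5** *Let $C$ be a fixed set. Let $A\supseteq C$ be a random set such that $|A|\le R$ and $A\setminus C$ is $\kappa$-spread. For every $g:V\to[0,1]$,*
$$|\mathbb E\mu_g(A)-\mu_g(C)|\le\eta\,\mu_g(C)+t.$$

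*Proof* The case $|C|=R$ is trivial. Otherwise it suffices to treat $C=\emptyset$: apply that case to $A\setminus C$, the function $g\mathbf 1_{\Gamma(C)}$ and the parameter $R-|C|$, and multiply by $q^{-|C|}$.

With $f$ as in Lemma 4, we have $\mathbb E\mu_g(A)=\sum_wg(w)f(\Gamma(w))$ and $0\le f\le q^{-R}$. Let $1\le z\le q^{-R}$ and $P=\lceil c\ell/(\eta^2zq^R)\rceil$, where $c$ is a large absolute constant. Draw $P$ independent copies of $A$, and retain each with probability $q^{R-|A|}$. For fixed $X$, the number of retained sets contained in $X$ is binomial with parameters $P$ and $q^Rf(X)$. Let $X$ pass if this number is at least $(1+\eta/2)zq^RP$.

By the Chernoff bound, a set with $f(X)\le1+\eta/4$ passes with probability at most $n^{-11}$. Likewise, a set with $f(X)\ge(1+\eta)z$ fails with probability at most $n^{-11}$. By Lemma 4 and Markov's inequality, the resulting test is rare with probability at least $1-2n^{-8}$. Hence some rare test is passed by every $\Gamma(w)$ with $f(\Gamma(w))\ge(1+\eta)z$. Since $G$ is typical,
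$$|\{w:f(\Gamma(w))\ge(1+\eta)z\}|\le3PR\le B/z,\qquad\text{where }B=6c\ell Rq^{-R}/\eta^2.$$

Now take $z=1$, and let $X$ pass if the count is at most $(1-\eta/2)q^RP$. The same argument shows that at most $B$ vertices have $f(\Gamma(w))\le1-\eta$. Therefore
$$
\sum_w\max\{0,\,|f(\Gamma(w))-1|-\eta\}\le B+(1+\eta)\int_1^{q^{-R}}\frac Bz\,dz\le(1+2\ell)B\le t,
$$
and the lemma follows. □

**Lemma 6** *Suppose that $R\eta\le1/2$, and let $g:V\to[0,1]$.*

*(a) If $|K|<R$, then fewer than $\kappa$ vertices $v\notin K$ satisfy $\mu_g(K+v)<(1-\eta)\mu_g(K)-t$, and fewer than $\kappa$ satisfy $\mu_g(K+v)>(1+\eta)\mu_g(K)+t$.*

*(b) There is a family $\mathcal C_R(g)$ of sets of size at most $R$, with at most $2\kappa^j$ members of size $j$, such that every $K$ with $|K|\le R$ has subsets $C^-,C^+\in\mathcal C_R(g)$ satisfying*
$$(1-R\eta)\mu_g(C^-)-Rt\ \le\ \mu_g(K)\ \le\ (1+2R\eta)\mu_g(C^+)+2Rt.$$

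*Proof* A uniform choice among at least $\kappa$ singletons is $\kappa$-spread, so (a) follows from Lemma 5.

For (b), call a set $A$ with $|A|\le R$ *low* if $\mu_g(A)<(1-\eta)\mu_g(C)-t$ for all proper subsets $C$. Call it *high* if $\mu_g(A)>(1+\eta)\mu_g(C)+t$ for all proper subsets $C$. The empty set is both. Let $\mathcal C_R(g)$ consist of the low sets and the high sets.

Suppose that more than $\kappa^j$ sets of size $j$ are low, and let $A$ be uniform among them. A maximal $C$ with $\Pr[C\subseteq A]\ge\kappa^{-|C|}$ has $|C|<j$. Conditioning on $C\subseteq A$ then contradicts Lemma 5. The same argument counts the high sets.

If $K$ is not low, pass to a proper subset that witnesses this, and repeat. After at most $R$ steps we reach a low set $C^-$ that satisfies the first inequality. We find $C^+$ in the same way, using $(1+\eta)^R\le1+2R\eta\le2$. □

## 4 Diagrams with Arbitrary States

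A diagram can prove a strong bound only if its paths exhaust the eligible set after few selections. We measure how many vertices a segment of a random path removes from the state, after discounting the neighbors of a small core of vertices. This measure is subadditive up to a small multiplicative error. We combine segments in a balanced tree, so that the error is compounded only $O(\ln n)$ times.

**Theorem 1** *Let $0<p\le1-1/\ell$. Whp, every state diagram $D$ for $G(n,p)$ satisfies*
$$\operatorname{val}(D)\le\ell^{14}\exp\big(4\sqrt{\lambda\ln(n|D|)}\,\big).$$

*Proof* Let $s=|D|$, and set
$$r=\Big\lceil\sqrt{\ln(ns)/\lambda}\,\Big\rceil,\quad R=3r,\quad\eta=\frac1{20\ell},\quad\kappa=400\ell^8,\quad\rho=\frac{q^{2r}}\kappa,\quad\beta=\kappa q^{-4r}.$$
Since $q^{-4r}\le\ell^4\exp(4\sqrt{\lambda\ln(ns)})$, it suffices to prove $\operatorname{val}(D)=O(\beta\ell)$. We may assume that $q^{-4r}\le n$, so that (2) holds with $t=R\kappa q^{-R}$.

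Fix $U\subseteq V$, and let $h$ be the largest size of a path set contained in $U$. We claim that
$$|U|\le50\beta(h+r).\tag{3}$$

*A random path.* Let $\Omega$ contain each vertex of $U$ independently with probability $\rho$. Walk from the root, taking the 1-arc at $u$ precisely when $x(u)\in\Omega\cap S(u)$.

Put $L=\lfloor h/r\rfloor+1$, and let $u_0$ be the root. For $1\le a\le L$, let $u_a$ be the head of the $(ar)$-th 1-arc, or the terminal if there is no such arc. Then $u_L$ is always the terminal.

On the segment from $u_{a-1}$ to $u_a$, let $P_a$ be the set of selected vertices. Let $Y_a$ be the set of labels $x(u)\in U\cap S(u)$ at the tails $u$ of its arcs. No label is examined twice, so each such label is selected with conditional probability $\rho$. Hence
$$\sum_a\mathbb E|Y_a|\le h/\rho.$$

For $a<c$, define $Z_{ac}=U\cap(S(u_a)\setminus S(u_c))$. Then
$$Z_{0L}=U,\qquad Z_{ac}\subseteq Z_{ab}\cup Z_{bc}\quad(a<b<c),\qquad Z_{a-1,a}\cap\Gamma(P_a)\subseteq Y_a,\tag{4}$$
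where the last inclusion follows from (1).

*Cores.* Fix $a<c$, and partition the probability space by the value of $(u_a,u_c)$. We subdivide each of these at most $s^2$ events as in [10]. While its remaining part $\mathcal E$ has probability at least $q^{2r^2}$, choose a maximal $C$ with $\Pr[C\subseteq\Omega\mid\mathcal E]\ge\kappa^{-|C|}$. Split off the piece $\mathcal E\cap\{C\subseteq\Omega\}$, and define $C_{ac}=C$ on it.

Since $q^{2r^2}\kappa^{-|C|}\le\Pr[C\subseteq\Omega]\le\rho^{|C|}$, we have $|C|\le r$. On each piece, $Z_{ac}$ and $C_{ac}$ are constant and $\Omega\setminus C_{ac}$ is $\kappa$-spread. The leftover parts have total probability at most $s^2q^{2r^2}\le n^{-2}$. On them we put $C_{ac}=\emptyset$. Define
$$\delta(a,c)=\mathbb E\,\mu_{Z_{ac}}(C_{ac}).$$
Because $\rho<1/\kappa$, we have $C_{0L}=\emptyset$ and $\delta(0,L)=|U|$.

Let $A$ be any function of $\Omega$ with $C_{ac}\subseteq A\subseteq\Omega$ and $|A|\le R$. A subset of a spread set is spread, however it is chosen, so Lemma 5 applies on each piece. Since $0\le\mu_{Z_{ac}}\le n^2$ on sets of size at most $R$, the leftover parts contribute an error of at most $1\le t$. Thus
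$$|\mathbb E\mu_{Z_{ac}}(A)-\delta(a,c)|\le\eta\,\delta(a,c)+2t.\tag{5}$$

*Combining segments.* Put $\xi=(1+\eta)/(1-\eta)$. For $a<b<c$, apply (5) to all three pairs with the same set $A=C_{ab}\cup C_{bc}\cup C_{ac}$. By (4),
$$\delta(a,c)\le\xi\,\big(\delta(a,b)+\delta(b,c)+6t\big).$$
For a single segment, apply (5) with $A=C_{a-1,a}\cup P_a$, which has at most $2r$ elements. By (4),
$$\delta(a-1,a)\le\xi\,\big(q^{-2r}\mathbb E|Y_a|+2t\big).$$

Combine these inequalities along a balanced binary tree whose leaves are the $L\le n+1$ segments. The tree has at most $2\ell$ levels, and $\xi^{2\ell}\le2$. We obtain
$$|U|\le2q^{-2r}h/\rho+16Lt\le2\beta h+48\beta(h+r),$$
which proves (3).

By (3), every $U$ with $|U|\ge100\beta r$ contains a path set of size at least $|U|/(100\beta)$. The greedy argument uses $O(\beta\ell)$ path sets and leaves fewer than $100\beta r$ vertices. Since $pr\le\lambda r\le\ell$, Definition 3(ii) partitions these into $O(\beta\ell)$ independent sets, which are path sets too. □

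Together with Lemma 2(b) and $|D|>n$, this gives:

**Corollary 1** *Let $0<p\le1-1/\ell$, and let $k\le\lambda n/(4\ell)$ be superpolylogarithmic. Whp, the smallest state diagram $D$ for $G(n,p)$ with value at least $k$ satisfies $\ln|D|=\Theta(\ln n+\ln^2k/\lambda)$.*

**Example 1** Let $p=n^{-a}$ for a fixed $0<a<1$. By Lemma 2(a), whp $\chi(G)\ge n^{1-a}/(4\ell)$. By Theorem 1, state diagrams with up to $\exp(n^a)$ nodes prove only $O(\ln^{14}n)$.

## 5 Safe Transversals

To obtain sharp constants, we replace the random path by one that plans ahead. In Sections 5–7, both $p\in(0,1)$ and $\varepsilon\in(0,1/4)$ are fixed. We will choose an integer $m=m(n)\le n$ and a number $\eta\le\ell^{-2}$ with $1/\eta=m^{o(1)}$. Put
$$r=\lfloor(1-\varepsilon)\ln m/\lambda\rfloor,\qquad R=r+1,\qquad\kappa=\lceil\ell^6/\eta^2\rceil,\qquad t=R\kappa q^{-R}.$$
Then (2) holds, and
$$R\kappa=m^{o(1)},\qquad R\eta=o(1),\qquad mq^r\ge m^\varepsilon,\qquad Rt\le m^{1-\varepsilon+o(1)}.\tag{6}$$

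Let $W_1,\dots,W_L$ be disjoint sets of $m$ vertices, called *windows*, and write $W_{<h}=W_1\cup\dots\cup W_{h-1}$. A *transversal* is a set of at most $r$ vertices taken from distinct windows. Its *last* vertex is the one in the window of largest index.

The next lemma allows us to keep adding vertices while an opponent deletes earlier ones, without ever forming a forbidden set. Its bounds do not depend on $L$.

**Lemma 7** *Let $\mathcal B$ be a family of nonempty sets with at most $\kappa^{3j}$ members of each size $j<r$, and at most $\exp((1-\varepsilon)\ln^2m/(2\lambda))$ members of size $r$. There is a family of transversals, called safe, with the following properties.*

*(a) The empty set is safe, subsets of safe sets are safe, and no member of $\mathcal B$ is safe.*

*(b) Let $K\subseteq W_{<h}$ be safe with $|K|<r$. If $O\subseteq W_h\cap\Gamma(K)$ and $|O|\ge mq^{|K|}/\kappa$, then $K+v$ is safe for at least half of the vertices $v\in O$.*

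*Proof* Set
$$\gamma=\varepsilon/2,\qquad b=(20\kappa r/q)^{1/\gamma}=m^{o(1)},\qquad\omega_j=\prod_{i=0}^{j-1}\frac{4b}{mq^i}\quad(0\le j\le r).$$
Each factor of $\omega_j$ is at most $4bm^{-\varepsilon}$, and
$$\ln(1/\omega_r)=r\ln m-\lambda\binom r2-r\ln(4b)=(1-\varepsilon^2-o(1))\frac{\ln^2m}{2\lambda}.$$

*Penalties.* We assign a penalty $\varphi(A)\ge0$ to each transversal $A$. Initially $\varphi(A)=2^{1/\gamma}$ for $A\in\mathcal B$, and $\varphi(A)=0$ otherwise. The assumptions on $\mathcal B$ give $\sum_A\omega_{|A|}\varphi(A)=o(1)$.

Process the windows in the order $h=L,\dots,1$. In stage $h$, consider each transversal $J\subseteq W_{<h}$ with $|J|<r$, and put
$$\Phi=\sum_{v\in W_h}\varphi(J+v),\qquad a=\frac{\Phi}{mq^{|J|}}.$$
If $\Phi=0$, do nothing. Otherwise define $g(v)=(\varphi(J+v)/\Phi)^\gamma$ for those $v\in W_h$ with $\varphi(J+v)>a$, and $g(v)=0$ elsewhere. For each $C\in\mathcal C_{r-|J|}(g)$ that is disjoint from $J$ and for which $J\cup C$ is a transversal in $W_{<h}$, add $b^{|C|+1}a$ to $\varphi(J\cup C)$.

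Stage $h$ changes penalties only inside $W_{<h}$, so the values $\varphi(J+v)$ that it uses are final.

Consider the sum of $\omega_{|A|}\varphi(A)$ over the transversals inside the unprocessed windows. In stage $h$, the sets $J+v$ for a given $J$ leave this sum, which reduces it by $\omega_{|J|+1}\Phi=4b\,\omega_{|J|}a$. The additions made for $J$ increase it by at most
$$b\,\omega_{|J|}a\Big(1+\sum_{j\ge1}2\big(4\kappa b^2m^{-\varepsilon}\big)^j\Big)\le2b\,\omega_{|J|}a.$$
So the sum never increases. At the end it equals $\varphi(\emptyset)$, and therefore $\varphi(\emptyset)\le1$.

*Safety.* Call a transversal $K$ safe if, for each $v\in K$, the sum of $\varphi(A)^\gamma$ over all $A\subseteq K$ with last vertex $v$ is at most 1. Property (a) is immediate.

Let $K$ and $O$ be as in (b). Then $\sum_{A\subseteq K}\varphi(A)^\gamma\le|K|+1\le r$. By Markov's inequality, it suffices to show that
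$$\frac1{|O|}\sum_{v\in O}\sum_{J\subseteq K}\varphi(J+v)^\gamma\le\frac12.\tag{7}$$

Fix $J\subseteq K$, and take $\Phi,a,g$ from stage $h$. We may assume that $\Phi>0$. Put $y=(a/\Phi)^\gamma$, and note that $y\ge m^{-\gamma}$. Since $z^\gamma\le a^{\gamma-1}z$ for $z>a$, we have $g(V)\le ymq^{|J|}$.

Apply Lemma 6(b), with parameter $r-|J|$, to the set $K\setminus J$. It gives $C\subseteq K\setminus J$ in $\mathcal C_{r-|J|}(g)$ with
$$\mu_g(K\setminus J)\le2q^{-|C|}g(V)+2r^2\kappa q^{|J|-r}\le3q^{-|C|}ymq^{|J|}.$$
The last step uses $2r^2\kappa q^{-r}\le m^{1-\gamma}\le ym$. Absorbing this additive error is the purpose of the exponent $\gamma$.

Since $O\subseteq\Gamma(K\setminus J)$, it follows that
$$g(O)\le3q^{-|C|}ymq^{|K|}\le3\kappa q^{-|C|}y|O|.$$
We also have $\varphi(J+v)^\gamma\le a^\gamma+\Phi^\gamma g(v)$ for $v\in W_h$, and $\varphi(J\cup C)\ge b^{|C|+1}a$. Hence
$$\frac1{|O|}\sum_{v\in O}\varphi(J+v)^\gamma\le4\kappa q^{-|C|}a^\gamma\le\frac{(20r)^{-|C|}}{5r}\,\varphi(J\cup C)^\gamma.$$

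The pair $(J\cup C,C)$ determines $J$. The left side of (7) is therefore at most
$$\frac1{5r}\sum_{A\subseteq K}\varphi(A)^\gamma\Big(1+\frac1{20r}\Big)^{|A|}\le\frac25.\qquad\square$$

## 6 Iterative Refinement Procedure

We now show that the construction of Section 2.3 is asymptotically optimal among pure diagrams. Lemma 7 would apply directly if memories only gained selected vertices. They can also gain other vertices, because (1) constrains only the states. The first two steps of the proof find a part of the ordering where this has no effect.

**Theorem 2** *Fix $p\in(0,1)$, and let $k$ be superpolylogarithmic. Whp, every pure diagram for $G=G(n,p)$ with value at least $k$ has at least*
$$\exp\Big((1-o(1))\frac{\ln^2k}{2\lambda}\Big)$$
*distinct memories, whatever its ordering. Moreover, if $k\le\chi(G)$, some pure diagram with value at least $k$ has at most $n+\exp((1+o(1))\ln^2k/(2\lambda))$ nodes.*

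*Proof* The second statement follows from Lemma 2(b) if $k\le\lambda n/(4\ell)$, and from Lemma 2(c) otherwise.

For the first statement we may assume that $k\le n$. Take $\eta=\ell^{-2}$, so that $\kappa=\ell^{10}$, and take $m=\lfloor k/(40\kappa\ell)\rfloor=k^{1-o(1)}$. Suppose that $D$ is pure and has at most $\exp((1-2\varepsilon)\ln^2k/(2\lambda))$ memories. We show that every $U$ with $|U|\ge4\kappa m$ contains a path set of size at least $|U|/(32\kappa m)$. The greedy argument, completed with singletons, then gives
$$\operatorname{val}(D)\le32\kappa m\ell+1+4\kappa m<k.$$
As $\varepsilon$ is arbitrary, this proves the theorem.

*Step 1: choosing a part of the ordering.* Let $z=\lfloor|U|/(2\kappa)\rfloor\ge2m$. Split the first $2\kappa z$ vertices of $U$ into consecutive blocks $U_1,\dots,U_{2\kappa}$ of size $z$, and let $T$ be their union. For $i=1,2,\dots$, put $Q=T\setminus U_i$. If some $y\in V$ has a neighbor in $T$ but fewer than $z/(2\kappa)$ neighbors in $Q$, replace $T$ by $Q\setminus N(y)$ and continue. Otherwise stop.

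Suppose that $\kappa$ replacements occur. The vertices $y$ involved are distinct, since each has no neighbor in $T$ afterwards. Fewer than $z/2$ vertices of $Z=U_{\kappa+1}\cup\dots\cup U_{2\kappa}$ have been deleted, and they include all neighbors in $Z$ of these $\kappa$ vertices. Each of the $\kappa$ vertices therefore satisfies
$$\mu_Z(\{y\})\ge(1-o(1))|Z|/q>(1+\eta)|Z|+t,$$
contrary to Lemma 6(a).

So the process stops at some $i\le\kappa$. Put $U'=T\cap U_i$. Then $|U'|\ge z/2$, $|Q|\ge m$, and all of $U'$ precedes all of $Q$. Call a vertex *active* if it has a neighbor in $U'\cup Q$. By the stopping rule, an active vertex has at least $m/\kappa$ neighbors in $Q$.

*Step 2: active vertices are detected by $Q$.* Let $\mathcal C=\mathcal C_R(Q)$. Let $\mathcal B_0$ consist of

- all nonempty sets $C\setminus\{y\}$ with $C\in\mathcal C$ and $y\in V$, and
- all nonempty members of $\mathcal C_R(Q\cap N(y))$ for those $y$ with $\{y\}\in\mathcal C$.

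It has at most $2\kappa^j+2(j+1)\kappa^{j+1}+4\kappa^{j+1}\le\kappa^{3j}$ members of size $j$. We claim:

(∗) *If $|A|\le r$ and no subset of $A$ belongs to $\mathcal B_0$, then every active vertex $y\notin A\cup Q$ has a neighbor in $Q\cap\Gamma(A)$.*

First suppose that $\{y\}\in\mathcal C$. Apply Lemma 6(b) to $Q\cap N(y)$ and $A$. The set $C^-$ must be empty, so (6) gives $\mu_{Q\cap N(y)}(A)\ge(1-o(1))m/\kappa-Rt>0$.

Now suppose that $\{y\}\notin\mathcal C$. Then $A+y$ contains no nonempty member of $\mathcal C$. By Lemma 6(b), both $\mu_Q(A)$ and $\mu_Q(A+y)$ equal $(1+o(1))|Q|$. If $y$ had no neighbor in $Q\cap\Gamma(A)$, we would have $\mu_Q(A+y)=\mu_Q(A)/q$. This is impossible for fixed $q<1$, which proves (∗).

*Step 3: building the path.* Take $L=\lfloor|U'|/m\rfloor$ consecutive windows in $U'$. Let $K^*(u)$ be the set of active vertices in $K(u)$. Apply Lemma 7 to the family $\mathcal B$ consisting of $\mathcal B_0$ and all sets $K^*(u)$ of size $r$. Its hypothesis holds because $\kappa^{3r}=\exp(o(\ln^2m))$.

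We build a random path in rounds $h=1,\dots,L$. The current node $u$ is the root or the head of the latest 1-arc. We maintain that $K=K^*(u)$ is a safe set of previously selected vertices with $|K|<r$.

In round $h$, let $O=W_h\cap\Gamma(K)$. Inactive vertices have no neighbors in $U'\cup Q$, so $S(u)$ contains both $O$ and $Q\cap\Gamma(K)$. If $|O|<mq^{|K|}/2$, skip the round. Otherwise choose $v$ uniformly among the vertices of $O$ for which $K+v$ is safe. By Lemma 7(b), there are at least $m^\varepsilon/4$ of them. Follow 0-arcs to layer $v$, and take the 1-arc to a node $u'$.

By (1), $S(u')\supseteq Q\cap\Gamma(K+v)$. Thus no vertex of $K(u')$ has a neighbor in $Q\cap\Gamma(K+v)$. The set $K(u')$ precedes $Q$, so (∗) gives $K^*(u')\subseteq K+v$. Hence $K^*(u')$ is safe. In particular it is not in $\mathcal B$, so it has fewer than $r$ elements, as required. After the last round, follow 0-arcs to the terminal.

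If round $h$ is skipped, then $\mu_{W_h}(K)<m/2$. By Lemma 6(b), the path has then selected all vertices of some nonempty member of $\mathcal C_R(W_h)$. Any $j$ given vertices are all selected with probability at most $(4m^{-\varepsilon})^j$. So round $h$ is skipped with probability at most
$$\sum_{j\ge1}2(4\kappa m^{-\varepsilon})^j\le\frac12.$$
Some outcome therefore selects at least $L/2\ge z/(8m)\ge|U|/(32\kappa m)$ vertices, all of them in $U$. □

**Corollary 2** *Fix $p\in(0,1)$. Let $k$ be superpolylogarithmic, and let $s=s(n)$ satisfy $2n\le s\le\exp(\ln^2n/(2\lambda))$. The following statements hold whp for $G(n,p)$.*

*(a) Iterative refinement performs at least $\exp((1-o(1))\ln^2k/(2\lambda))$ separations before its bound reaches $k$, for every ordering, choice of conflicts and redirection of arcs.*

*(b) The largest value of a pure diagram with at most $s$ nodes is $\exp((1+o(1))\sqrt{2\lambda\ln s})$.*

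*Proof* Part (a) combines Theorem 2 with Lemmas 1 and 2(a). For (b), apply Theorem 2 with $\ln k=(1\pm\delta)\sqrt{2\lambda\ln s}$ for an arbitrary fixed $\delta\in(0,1)$. The smaller of these values of $k$ is at most $n^{1-\delta}$, and hence at most $\chi(G)$ by Lemma 2(a). □

## 7 Size of Exact and Relaxed Decision Diagrams

For bounds close to the chromatic number, short paths suffice. We can then afford a small multiplicative error at every selection, and purity is no longer needed.

**Theorem 3** *Fix $p\in(0,1)$, and let $k=n^{1-o(1)}$. Whp, every state diagram $D$ for $G(n,p)$ with $\operatorname{val}(D)\ge k$ satisfies*
$$|D|\ge\exp\Big((1-o(1))\frac{\ln^2n}{2\lambda}\Big).$$

*Proof* We may assume that $k\le n$. Take
$$L=\lceil3n/k\rceil=n^{o(1)},\qquad m=\lfloor k/(3L)\rfloor=n^{1-o(1)},\qquad\eta=1/(L\ell^2).$$
Suppose that $\ln|D|\le(1-2\varepsilon)\ln^2n/(2\lambda)$. We show that every set $U$ of $Lm$ vertices contains a path set of size $L$. Removing such sets repeatedly and finishing with singletons gives $\operatorname{val}(D)\le n/L+Lm<k$, which proves the theorem.

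*Choosing the windows.* Write $S'(u)=U\cap S(u)$. Consider a node $u$ and a set $K$ with $|K|<r$ and $\mu_{S'(u)}(K)\ge m/2$. Every vertex of $S'(u)\cap\Gamma(K)$ occurs as a label on the path of 0-arcs from $u$. Let $O(u,K)$ consist of the first $\lceil mq^{|K|}/10\rceil$ of these vertices to occur.

Partition $U$ uniformly at random into $L$ windows of size $m$. By the Chernoff bound for the hypergeometric distribution, the inequality
$$|O(u,K)\cap W_h|\ge\frac{mq^{|K|}}{20L}\tag{8}$$
fails with probability at most $\exp(-m^{\varepsilon-o(1)})$. There are only $\exp(O(\ell^2))$ triples $(u,K,h)$. We can therefore fix a partition for which (8) always holds.

Let $\mathcal B$ consist of the $r$-sets that belong to $\mathcal C_R(S'(u))$ for some node $u$. Then $|\mathcal B|\le2\kappa^r|D|$, so Lemma 7 applies.

*Building the path.* After $h$ rounds we will have selected one vertex from each of the first $h$ windows and reached a node $u$. We will also have a safe set $K\subseteq W_{<h+1}$ with $|K|<r$ and
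$$\mu_{S'(u)}(K)\ge(1-3R\eta)^hLm-hm/4.\tag{9}$$
For $h=0$, take the root and $K=\emptyset$. Since $R\eta L=o(1)$, the right side of (9) is at least $m/2$ for all $h\le L$.

In round $h$, let $O=O(u,K)$ and $Z=S'(u)\setminus O$. Then $\mu_Z(K)\ge\mu_{S'(u)}(K)-m/5$. Since $\kappa\ge20L$, inequality (8) and Lemma 7(b) give at least $m^\varepsilon/(40L)>\kappa$ vertices $v\in O\cap W_h$ for which $K+v$ is safe. By Lemma 6(a), one of them satisfies
$$\mu_Z(K+v)\ge(1-\eta)\mu_Z(K)-t.$$

Follow 0-arcs to the first node labeled $v$, and take its 1-arc to a node $u'$. No vertex of $Z\cap\Gamma(K)$ occurs as a label on the way, so $S'(u')\supseteq Z\cap\Gamma(K+v)$. By Lemma 6(b), there is $K'\subseteq K+v$ in $\mathcal C_R(S'(u'))$ with
$$\mu_{S'(u')}(K')\ge\frac{\mu_Z(K+v)-2Rt}{1+2R\eta}\ge(1-3R\eta)\,\mu_{S'(u)}(K)-m/4,$$
where we used $3Rt\le m/20$. Thus $(u',K')$ satisfies (9). The set $K'$ is safe, so it is not in $\mathcal B$, and hence $|K'|<r$.

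After $L$ rounds, follow 0-arcs to the terminal. □

By Lemma 2(a), whp $\chi(G)\ge\lambda n/(4\ell)$. Theorem 3 and Lemma 2(c) therefore give an average-case counterpart to [9, Theorem 7].

**Corollary 3** *Fix $p\in(0,1)$. Whp, the smallest state diagram that proves the chromatic number of $G(n,p)$ has $n^{(1/2+o(1))\log_{1/q}n}$ nodes. The same is true of the exact diagram under every ordering.*

The construction of the path in Theorem 3 never uses the assumption that labels do not repeat. It therefore also applies to upper bounds on $\alpha(G)$ derived from $\alpha(\emptyset)=0$ by the recursion
$$\alpha(S)\le\max\{\alpha(S_0),\,1+\alpha(S_1)\},$$
where $S_0\supseteq S\setminus\{x\}$ and $S_1\supseteq S\cap\Gamma(x)$ are any previously bounded subproblems. The derived bound is the largest number of 1-arcs on a path. For fixed $p$, deriving $\alpha(G)\le n^{o(1)}$ in this way whp takes $n^{(1/2-o(1))\log_{1/q}n}$ subproblems. The constant $1/2$ is that of the upper bound in [13].

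## 8 Conclusion

We related the size of a relaxed decision diagram to the coloring bound that it proves on a random graph. At fixed density and for superpolylogarithmic bounds, no ordering or refinement rule improves on the exact compilation of an induced subgraph, to first order in the exponent. Arbitrary merging of eligible sets gains at most a constant factor in the exponent, and gains nothing to first order for bounds $n^{1-o(1)}$. The results are asymptotic. They agree with the pattern observed in [9], but do not predict its numerical values.

We have not determined the constant for arbitrary state diagrams when $k\le n^{1-\Omega(1)}$, or for densities that tend to zero. The counting diagram of Section 2.1 shows that strong bounds do have small representations. To obtain them on random graphs, a refinement procedure must remove arcs for reasons that sets of eligible vertices cannot express.
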